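# The extended Bregman divergence and robust estimation of a high-dimensional normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak and Basu enlarged the Bregman class by raising the densities to a power $k$. In their simulations, members of the resulting GSB family with a negative tuning parameter $\beta$ tended to outperform the $S$-divergences. We determine what the exponent and the convex function contribute when the mean of a $d$-variate normal distribution with known covariance is estimated from $n$ observations, a small fixed proportion of which are contaminated. We allow a Gaussian kernel of any bandwidth, any exponent in a fixed interval $[\kappa,1/\kappa]$ with $\kappa\le 1/2$, any differentiable strictly convex function, and data-driven choices of all three. The sample size ranges from $d^{8/\kappa}$ to a small exponential in $d$. The smallest worst case error is of exact order $\sqrt d$ for the density power divergences, $\sqrt{d/\log n}$ for the $S$-divergences and the GSB divergences with $\beta\ge0$, and $d^{1/4}$ for the ordinary Bregman divergences. For the whole extended class it is of order $\min\{d^{1/4},\sqrt{d/\log n}\}$. A GSB divergence with negative $\beta$ attains the order $d^{1/4}$. In this setting, therefore, a negative $\beta$ improves on all the $S$-divergences by a power of the dimension when $n$ is polynomial in $d$, and no extended Bregman divergence improves on the GSB family by more than a constant factor.

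## 1 Introduction

Minimum divergence methods aim to protect an estimator against contamination at little cost in efficiency. The search for a better compromise has produced ever larger families of divergences. These include the disparities [4, 15], the density power divergences (DPD) [2], the $S$-divergences [12] and the Bregman exponential divergences (BED) [16]. Basak and Basu [1] placed the last three inside the extended Bregman class, which is indexed by a convex function $\psi$ and an exponent $k$. They also introduced the generalized $S$-Bregman (GSB) family within this class. In a Poisson simulation study, most of the $S$-divergence estimators they tried were improved by a GSB estimator with $\beta<0$. They left open how far this advantage extends.

Two questions follow. Can the new divergences be proved to do something that the $S$-divergences cannot? And can further gains be expected from other choices of $\psi$ and $k$?

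The usual tools do not settle these questions. At the model, the influence function of a minimum extended Bregman divergence estimator is also that of an ordinary Bregman estimator, so it does not reveal the effect of the exponent. The breakdown results of [19, 20] concern whether the error stays bounded, and not its size. He and Simpson [14] showed that the contamination sensitivity of locally linear functionals grows like the square root of the dimension. That result concerns infinitesimal contamination. It does not describe a fixed contamination level, or a criterion that is nonlinear in a kernel density estimate computed from a finite sample.

We answer both questions, up to constant factors, for the mean of a $d$-variate normal distribution with known covariance. We use a Gaussian kernel and exponents in a fixed interval $[\kappa,1/\kappa]$, and the sample size lies in the range (4) below. Sections 2 and 3 describe the divergences and the estimators, and Section 4 states the results. Section 5 proves the upper bounds, and Sections 6 and 7 prove the lower bounds. Section 8 has some concluding remarks.

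Within this setting, and for a small fixed contamination level, the main findings are as follows.

1. Every minimum extended Bregman divergence estimator has worst case error at least of order $\min\{d^{1/4},\sqrt{d/\log n}\}$. One contaminating distribution forces this error on all of them at once, so no rule for selecting the tuning parameters can avoid it. By contrast, the error of Tukey's median does not grow with $d$ at these sample sizes [7].
2. For the $S$-divergences, and for the GSB divergences with $\beta\geq0$, the lower bound is of order $\sqrt{d/\log n}$. The Hellinger distance attains it.
3. A GSB divergence with negative $\beta$ attains the order $d^{1/4}$ without smoothing. Hence the GSB family attains the optimal order of the entire extended class.
4. The exponent improves the optimal order of the ordinary Bregman class precisely when $\log n$ is of larger order than $\sqrt d$.

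The lower bounds are the main contribution. One step in their proof compares two fits through the stochastic ordering of their residuals, an idea due to Yohai and Zamar [22]. The transition between kernel estimates governed by many points and by few points, which the proof has to cross, was studied by Biroli and Mézard [5].

The upper bounds are short and build on familiar ideas. The estimator with negative $\beta$ is a smooth, fixed-shape relative of the minimum volume ellipsoid [18], and it concentrates its weights on a shell, as Rocke [17] recommended. The Hellinger bound combines the chi-square calculation for smoothed empirical measures in [13] with a refinement of the minimum distance argument of [10]. The DPD bound uses the kernel embedding argument of [8].

## 2 The extended Bregman divergence and its subfamilies

Let $\psi$ be strictly convex and differentiable on $(0,\infty)$, and let $k>0$. The extended Bregman divergence between densities $g$ and $f$ is

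$$D^{(k)}_\psi(g,f)=\int\left\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\,\psi'(f^k)\right\}. \tag{1}$$

The GSB family has $A=1+\lambda(1-\alpha)$, $B=\alpha-\lambda(1-\alpha)$, $\alpha\geq-1$, $k=A$ and $\psi(x)=e^{\beta x}+x^{1+B/A}/B$. We always take $A>0$. Equivalently,

$$\psi''(x)=\beta^2e^{\beta x}+\frac{1+\alpha}{A^2}\,x^{B/A-1}, \tag{2}$$

which also covers the limiting case $B=0$. Table 1 lists the subfamilies that we need.

**Table 1.** Subfamilies of the GSB family.

| Tuning parameters | Divergence |
|---|---|
| $\beta=0$ | $S$-divergence |
| $\beta=0,\ \lambda=0$ | DPD |
| $\beta=0,\ \alpha=0,\ \lambda=-1/2$ | Hellinger distance |
| $\beta\ne0,\ \alpha=-1,\ \lambda=0$ | BED |

We say that $\psi$ is of *power type* if $\psi''(x)=\sum_j a_jx^{p_j}$, a finite or convergent sum with $a_j>0$ and $p_j\in\mathbb R$. By (2), the convex function of every GSB divergence with $\beta\ge0$ is of power type.

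## 3 The minimum divergence estimator under the normal model

Let $d\ge2$, and let $f_{\theta,\sigma}$ be the density of $N(\theta,\sigma^2I_d)$. The model is $\{f_{\theta,1}:\theta\in\mathbb R^d\}$. Given data $X_1,\dots,X_n$, let

$$\hat g_h=\frac1n\sum_{i=1}^n f_{X_i,h}$$

be the Gaussian kernel estimate with bandwidth $h>0$. We compare $\hat g_h$ with $f_{\theta,\sigma}$. The choice $\sigma=1$ is that of Beran [4], while $\sigma^2=1+h^2$ smooths the model along with the data [3, 11]. We allow any $\sigma>0$.

By translation invariance, only the cross term of (1) depends on $\theta$. We therefore define a *minimum extended Bregman divergence estimator* as any point $\hat\theta$ at which

$$Q(\theta)=\int \hat g_h^{\,k}(y)\,\psi'\!\left(f_{\theta,\sigma}^k(y)\right)dy \tag{3}$$

attains a finite global maximum. For $k=1$ we also allow $h=0$, meaning $Q(\theta)=n^{-1}\sum_i\psi'(f_{\theta,\sigma}(X_i))$. This gives the usual M-estimator.

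The data follow the gross error model. They are independent with law $(1-\epsilon)N(\theta_0,I_d)+\epsilon H$, where $H$ is arbitrary. The Euclidean norm is denoted by $|\cdot|$, and $x^-=\max(-x,0)$.

## 4 Finite sample robustness of the estimator

**Theorem 1.** *For each $\kappa\in(0,1]$ there are constants $c,c_0>0$ with the following property. Suppose that $0<\epsilon\le1/2$ and*

$$d^{8/\kappa}\le n\le \exp(c_0\epsilon^2d). \tag{4}$$

*For every $\theta_0$ there is a distribution $H$ such that, with probability at least $1-1/n$, the following statements hold simultaneously for all $k\in[\kappa,1/\kappa]$, all $\psi,h,\sigma$, and every corresponding estimator $\hat\theta$.*

*(a) We have*

$$|\hat\theta-\theta_0|\ge c\,\min\left\{\epsilon^{1/2}d^{1/4},\ \epsilon\sqrt{d/\log n}\right\}.$$

*(b) If $\psi$ is of power type, then $|\hat\theta-\theta_0|\ge c\,\epsilon\sqrt{d/\log n}$.*

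*(c) If $k=1$, then $|\hat\theta-\theta_0|\ge c\,\epsilon^{1/2}d^{1/4}$. If in addition $\psi$ is of power type, then $|\hat\theta-\theta_0|\ge c\,\epsilon\sqrt d$.*

**Theorem 2.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $n\ge d/\epsilon^4$. Suppose that at most $\epsilon n$ points of a sample of size $n$ from $N(\theta_0,I_d)$ are replaced arbitrarily. Then each of the following holds with probability at least $1-e^{-d}$.*

*(a) Let $1\le K\le\epsilon_0/\epsilon$ and $1\le\sigma^2\le K\sqrt d$. Take $h=0$ and the GSB divergence with $\lambda=0$ and*

$$\beta=-(2\pi\sigma^2)^{d/2}e^{d/(2\sigma^2)}.$$

*Here either $\alpha=-1$, or $\alpha>0$ and $1+1/\alpha\le\epsilon(2\pi)^{d/2}$. Then $|\hat\theta-\theta_0|\le C(K\epsilon)^{1/2}d^{1/4}$.*

*(b) For the Hellinger distance with $h^2=2d/\log n$ and $\sigma^2=1+h^2$,*

$$|\hat\theta-\theta_0|\le C\epsilon\sqrt{\log(1/\epsilon)}\,\sqrt{1+d/\log n}.$$

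*(c) For the DPD with $\alpha=1/d$, $h=0$ and $\sigma=1$, we have $|\hat\theta-\theta_0|\le C\epsilon\sqrt d$.*

Given a family of divergences, consider all estimators obtained by selecting, possibly from the data, values of $h$ and $\sigma$ and a member of the family with $k\in[\kappa,1/\kappa]$. The *optimal error* of the family is the infimum, over these estimators, of the supremum over $\theta_0$ and $H$ of the median of $|\hat\theta-\theta_0|$.

**Corollary 4.1.** *Fix $0<\kappa\le1/2$ and $0<\epsilon\le\epsilon_0/2$, and assume (4). Up to factors depending only on $\kappa$ and $\epsilon$, the optimal errors are those in Table 2.*

**Table 2.** Exact order of the optimal error.

| Family | Optimal error |
|---|---|
| DPD | $\sqrt d$ |
| $S$-divergences, or GSB with $\beta\geq0$ | $\sqrt{d/\log n}$ |
| BED, or all ordinary Bregman divergences | $d^{1/4}$ |
| GSB, or all extended Bregman divergences | $\min\{d^{1/4},\sqrt{d/\log n}\}$ |

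*Proof.* The lower bounds are given by Theorem 1. At most $2\epsilon n$ observations come from $H$, except with probability $e^{-\epsilon n/3}$. Condition (4) implies $\epsilon\ge d^{-1/2}$, and hence $n\geq d/\epsilon^4$. Theorem 2, applied at level $2\epsilon$, gives the upper bounds. ∎

The two theorems also agree in their dependence on $\epsilon$, apart from the factor $\sqrt{\log(1/\epsilon)}$ in Theorem 2(b).

**Remark (efficiency).** With $\sigma=1$, Theorem 2(a) uses $\beta=-(2\pi e)^{d/2}$, which is minus the exponential of the model entropy. This choice gives appreciable weight to few observations and is inefficient for large $d$. A larger $\sigma$ repairs this.

Take $\alpha=-1$ and $\sigma^2=K\sqrt d$. The estimating function is $w\cdot(x-\theta)$, where $w=\exp(1+s-e^s)$ and $s=(d-|x-\theta|^2)/(2\sigma^2)$. We have $1-s^2\le w\le1$. Let $Z=X-\theta_0$ be standard normal. By the theory of M-estimators [21, Theorem 5.23], the asymptotic efficiency at the model is

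$$\frac{(E\,wZ_1^2)^2}{E\,w^2Z_1^2}\ \ge\ E\,wZ_1^2\ \ge\ 1-\frac{E(\chi^2_{d+2}-d)^2}{4K^2d}\ \ge\ 1-\frac2{K^2}.$$

Thus, for small enough $\epsilon$, the order $d^{1/4}$ is compatible with any prescribed efficiency below one, uniformly in $d$.

## 5 Estimators attaining the optimal orders

From now on we take $\theta_0=0$, which loses no generality. Let $Y_{m,\ell}$ be noncentral chi-square with $m$ degrees of freedom and noncentrality $\ell$, and let $p_{m,\ell}$ be its density.

**Lemma 5.1.** *We have $\partial_\ell P(Y_{d,\ell}\le y)=-p_{d+2,\ell}(y)$. For $0\le\ell\le\sqrt d$,*

$$p_{d+2,\ell}(y)\le\frac{Cd^{-1/2}}{1+(y-d)^2/d}\quad\text{for all }y,\qquad p_{d+2,\ell}(y)\ge cd^{-1/2}\quad\text{for }d\le y\le d+2\sqrt d,$$

*where $c$ and $C$ are absolute constants.*

*Proof.* The law of $Y_{m,\ell}$ is that of $\chi^2_{m+2j}$, where $j$ is Poisson with mean $\ell/2$. Differentiating the Poisson weights and using $P(\chi_m^2\le y)-P(\chi^2_{m+2}\le y)=2p_{m+2,0}(y)$ gives the identity. Since $j\le\sqrt d$ with probability at least $1/2$, Stirling's formula gives the lower bound.

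For the upper bound, write $Y_{d+2,\ell}$ as a sum of two independent noncentral chi-square variables, each with about half the degrees of freedom. Each has density at most $Cd^{-1/2}$ and variance at most $Cd$. If their sum is $y$, one of them differs from its mean by at least $|y-d-2-\ell|/2$. Now apply Chebyshev's inequality in the convolution formula. ∎

Euclidean balls form a Vapnik–Chervonenkis class of dimension $d+1$. Hence, for the empirical measure $P_m$ of $m$ independent observations from any law $P$,

$$\sup_{\text{balls }\mathbb B}|P_m(\mathbb B)-P(\mathbb B)|\le C\sqrt{d/m} \tag{5}$$

with probability at least $1-e^{-d}$; see [9, Chapters 2–4].

*Proof of Theorem 2.* In each case $Q$ is continuous and tends to its infimum as $|\theta|\to\infty$, so a maximizer exists.

(a) Put $V(s)=1-\exp(-e^s)$. Then

$$\frac{\psi'(f_{\theta,\sigma}(x))}{|\beta|}+1=V\!\left(\frac{d-|x-\theta|^2}{2\sigma^2}\right)+\frac{1+1/\alpha}{|\beta|}f^\alpha_{\theta,\sigma}(x).$$

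The last term lies in $[0,\epsilon]$. The first term on the right lies in $[0,1]$ and is a mixture of indicators of balls. By (5), $Q(\theta)/|\beta|+1$ is uniformly within $C\epsilon$ of $\bar Q(|\theta|^2)$, where

$$\bar Q(\ell)=E\,V\!\left(\frac{d-Y_{d,\ell}}{2\sigma^2}\right).$$

This function is decreasing. Since $V'\ge c$ on $[-1,0]$, Lemma 5.1 shows that, for $\ell\le\sqrt d$,

$$-\bar Q'(\ell)=\frac1{2\sigma^2}\int V'\!\left(\frac{d-y}{2\sigma^2}\right)p_{d+2,\ell}(y)\,dy\ \ge\ \frac{c\min(\sigma^2,\sqrt d)}{\sigma^2\sqrt d}\ \ge\ \frac c{K\sqrt d}.$$

The inequality $Q(\hat\theta)\ge Q(0)$ therefore gives $\min(|\hat\theta|^2,\sqrt d)\le CK\epsilon\sqrt d$. This proves the claim when $\epsilon_0$ is small.

(b) For $X\sim N(0,I_d)$, a Gaussian integration gives

$$E\int \frac{f_{X,h}^2}{f_{0,\sigma}}=(1+h^{-2})^d\le\sqrt n.$$

By the Cauchy–Schwarz inequality, the kernel estimate of the clean sample has expected $L_1$ distance at most $n^{-1/4}$ from $f_{0,\sigma}$. Changing one observation moves it by at most $2/n$. The bounded differences inequality gives, with probability at least $1-e^{-d}$,

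$$\|\hat g_h-f_{0,\sigma}\|_1\le2\epsilon+n^{-1/4}+\sqrt{2d/n}\le\delta:=5\epsilon .$$

Rescale by $\sigma$. Write $g$ for the rescaled estimate, $f_\mu=f_{\mu,1}$ and $\mu=\hat\theta/\sigma$. We have $\|\sqrt g-\sqrt{f_0}\|_2^2\le\delta$. The triangle inequality gives $\|\sqrt{f_\mu}-\sqrt{f_0}\|_2^2\le4\delta$, so $|\mu|\le C\sqrt\delta$.

If $\mu\neq0$, put $z=\mu^T(y-\mu)/|\mu|$. The estimating equation gives $\int z\sqrt{gf_\mu}=0$, whence

$$\tfrac12|\mu|e^{-|\mu|^2/8}=\int z\,(\sqrt g-\sqrt{f_0})\sqrt{f_\mu}.$$

On $\{|z|\le3\sqrt{\log(1/\delta)}\}$ we have $f_\mu\le Cf_0$. Since $|\sqrt g-\sqrt{f_0}|\sqrt{f_0}\le|g-f_0|$, this region contributes at most $C\delta\sqrt{\log(1/\delta)}$. By the Cauchy–Schwarz inequality, its complement contributes at most $C\delta$. This proves (b).

(c) Here $Q(\theta)$ is proportional to $n^{-1}\sum_ie^{-|X_i-\theta|^2/(2d)}$. Write $e^{-|x-\theta|^2/(2d)}$ as the inner product of unit vectors $\Phi(x)$ and $\Phi(\theta)$ in a Hilbert space. As in (b), with probability at least $1-e^{-d}$, the average of the $\Phi(X_i)$ is within $2\epsilon+n^{-1/2}+\sqrt{2d/n}\le5\epsilon$ of its expectation under $N(0,I_d)$.

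The corresponding population criterion is $(1+1/d)^{-d/2}e^{-|\theta|^2/(2d+2)}$. With $x=\min(1,|\hat\theta|^2/d)$, the inequality $Q(\hat\theta)\geq Q(0)$ gives

$$cx\le5\epsilon\,\|\Phi(\hat\theta)-\Phi(0)\|\le C\epsilon\sqrt x.$$

Thus $x\le C\epsilon^2$. ∎

## 6 Construction of the contaminating distribution

Write $L=\log n$, let $e_1$ be the first coordinate vector, and split vectors as $x=(x_1,x_\perp)$.

In this section and the next, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Two large constants $C_1$ and $C_2$, also depending only on $\kappa$, are fixed in Sections 7.1 and 7.2. After these we choose a small $\gamma\le\kappa/100$, and finally a small $c_0$. The constants $c,C,C_1,C_2$ do not depend on $\gamma$ or $c_0$.

By (4), taking $c_0$ small makes $d$, $L$, $d/L$ and $\epsilon\sqrt{d/L}$ as large as we wish. In particular $\epsilon\ge d^{-1/2}$. Put

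$$R=\min\{(2C_1)^{-1},C_2^{-1/2}\}\sqrt{d/L},\qquad b_1=\gamma\epsilon^{1/2}d^{1/4},\qquad b_2=\gamma\epsilon R .$$

We may assume that

$$b_1,b_2\ge1,\qquad b_1+1\le\gamma\sqrt d,\qquad R\le\gamma\sqrt d/2,\qquad R^{-2}\le\gamma\epsilon. \tag{6}$$

Let $H$ be the equal mixture of $N(Re_1,I_d)$ and the law of $\varrho\,(e_1+\zeta)/\sqrt2$. Here $\zeta$ is uniform on the unit sphere of $e_1^\perp$. The independent radius $\varrho$ has density proportional to

$$\frac1{\sqrt d}+\frac{b_1}{b_1^2+(r-\sqrt d)^2},\qquad \sqrt d/4\le r\le3\sqrt d. \tag{7}$$

The integral of (7) lies between 2 and 6.

Call the observations from this last component *cone points*, and all the others *bulk points*. We condition on this classification. Except with probability $2e^{-c\epsilon n}$, the number of cone points lies in $[\epsilon n/4,n/2]$, and we assume that it does. The bulk points are then independent with law

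$$(1-\epsilon')N(0,I_d)+\epsilon'N(Re_1,I_d),\qquad \epsilon'=\epsilon/(2-\epsilon).$$

Standard normal, spherical and binomial tail bounds show that the following hold, except with probability $Cn^2e^{-\gamma^2d/8}$.

- Every bulk point lies in $\mathcal T=\{x:|x_1|\le\gamma\sqrt d,\ \big||x_\perp|-\sqrt d\big|\le\gamma\sqrt d\}$.
- For $i\ne j$, the cosine of the angle between $X_{i\perp}$ and $X_{j\perp}$ is at most $\gamma$.
- The first coordinates of the bulk points satisfy $\sum X_{i1}^-\le n$.
- At least $c\epsilon n$ cone points have norm at most $\sqrt d/2$, and at least $c\epsilon n$ have norm at least $2\sqrt d$.

Call this event $\mathcal E$. For a given $\theta$, put

$$\rho_i=|X_i-\theta|,\qquad \xi_i=X_{i1}-\theta_1.$$

On $\mathcal E$, whenever $|\theta|\le\gamma\sqrt d$, we have

$$\begin{aligned}
&0.9\sqrt d\le\rho_i\le1.1\sqrt d,\quad |\xi_i|\le2\gamma\sqrt d &&\text{for bulk points},\\
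&\sqrt d/5\le\rho_i\le4\sqrt d,\quad \xi_i\ge\rho_i/2 &&\text{for cone points},\\
&(X_i-\theta)^T(X_j-\theta)\le\tfrac34\rho_i\rho_j &&\text{for }i\ne j.
\end{aligned} \tag{8}$$

The next two lemmas deal with criteria that are sums over the observations.

**Lemma 6.1.** *On $\mathcal E$, we have $\sum_i\varphi(\rho_i)(\xi_i-1)>0$ for every positive monotone function $\varphi$ and every $|\theta|\le\gamma\epsilon\sqrt d$.*

*Proof.* Let $\varphi^*$ be the largest value of $\varphi(\rho_i)$ over the bulk points. These points contribute at least $-\varphi^*n(2+\gamma\epsilon\sqrt d)$. Every cone point has $\xi_i-1\ge\sqrt d/20$. By monotonicity, at least $c\epsilon n$ cone points have $\varphi(\rho_i)\ge\varphi^*$. The total is positive because $\gamma$ is small and $\epsilon\sqrt d$ is large. ∎

Let $\mathbb B(\theta,r)$ be the closed ball with centre $\theta$ and radius $r$. Let $\Delta_0(\theta,r)$ be the number of bulk points in $\mathbb B(\theta+e_1,r)$ minus the number in $\mathbb B(\theta,r)$. Define $\Delta_1$ in the same way for the cone points. Put $J=[0.8\sqrt d,1.2\sqrt d]$.

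**Lemma 6.2.** *On $\mathcal E$, outside a further event of probability at most $2e^{-d}$, the following hold for all $|\theta|\le b_1$. We have $\Delta_1\ge0$ for all $r$, $\Delta_0=0$ for $r\notin J$, and $\Delta_0+\frac12\Delta_1\ge1$ for $r\in J$.*

*Proof.* By (8), moving the centre from $\theta$ to $\theta+e_1$ reduces the distance to any possible cone point by at least $1/2$. This gives the first assertion. The second also follows from (8).

Let $r\in J$, and fix the direction $v=(e_1+\zeta)/\sqrt2$. There is a $\varrho_0$ within $b_1$ of $r$ such that $|\varrho_0v-\theta|=r$. For $\varrho_0<\varrho\le\varrho_0+1/2$, the point $\varrho v$ lies in $\mathbb B(\theta+e_1,r)\setminus\mathbb B(\theta,r)$. By (7), the expected value of $\Delta_1$ is at least

$$\frac{c\,\epsilon n}{b_1\{1+(r-\sqrt d)^2\}}.$$

For either normal component of the bulk, the same move increases the noncentrality by at most $3b_1$. For the component centred at $Re_1$, an increase occurs only if $R\le2b_1$. Thus, whenever there is an increase, the noncentralities involved are at most $16b_1^2\le\sqrt d$. By Lemma 5.1, the expected value of $\Delta_0$ is at least

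$$-\frac{Cnb_1}{\sqrt d\,\{1+(r-\sqrt d)^2\}}.$$

Since $b_1^2=\gamma^2\epsilon\sqrt d$, the expected value of $\Delta_0+\frac12\Delta_1$ is at least $cn/d^2$. By (5), applied to each group, it deviates from this value by at most $C\sqrt{nd}$, uniformly in $\theta$ and $r$. The lemma follows because $n\ge d^8$. ∎

## 7 The sign of the estimating function

Let $U$ be a random vector that is either standard normal or uniform on the sphere of radius $\sqrt d$. We call these the *normal* and *spherical* cases. We write $E_U$ for expectation over $U$, and $\mathbb E$ for expectation over the data. For $t,a>0$, define

$$T_i(u)=\exp\{t\,u^T(X_i-\theta)-a\rho_i^2/2\},\qquad S=\sum_iT_i,\qquad \Psi(\theta)=E_U\left[U_1S(U)^k\right].$$

**Proposition 7.1.** *With probability at least $1-1/n$, the conclusions of Lemmas 6.1 and 6.2 hold, together with the following, for all $k\in[\kappa,1/\kappa]$ and all $t,a>0$.*

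*(i) In the normal case, $\Psi(\theta)>0$ for $|\theta|\le2b_2$. If $k=1$, this holds for $|\theta|\le\gamma\epsilon\sqrt d$.*

*(ii) In the spherical case, $\int_0^1\Psi(\theta+ve_1)\,dv>0$ for $|\theta|\le\min(b_1,b_2)$. If $k=1$, this holds for $|\theta|\le b_1$.*

*Proof of Theorem 1.* We show that $Q(\theta+e_1)>Q(\theta)$ whenever $Q(\theta)$ is finite and $\theta$ lies in the relevant ball around $0$. No maximizer can then lie in that ball.

Let $\nu$ be the finite measure with density $\hat g_h^{\,k}$, or the empirical measure if $h=0$. Write $\psi'(f_{\theta,\sigma}^k(y))=W(|y-\theta|)$. The function $W$ is continuous and strictly decreasing. Let $\pi$ be the Stieltjes measure of $-W$. Then

$$Q(\theta)=W(0)\,\nu(\mathbb R^d)-\int_0^\infty\nu\left(\mathbb B(\theta,r)^c\right)\pi(dr). \tag{9}$$

Let $h>0$. The derivative of $\nu(\mathbb B(\theta,r))$ in $\theta_1$ is the integral over the boundary sphere of $\hat g_h^{\,k}$ times the first coordinate of the outer normal. This equals a positive constant, free of $\theta$, times the spherical $\Psi(\theta)$ with $a=h^{-2}$ and $t=r/(h^2\sqrt d)$. By (ii),

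$$\nu(\mathbb B(\theta+e_1,r))>\nu(\mathbb B(\theta,r))\qquad\text{for every }r>0.$$

If $h=0$, Lemma 6.2 gives this inequality for $r\in J$, and the weak inequality elsewhere. In view of (9), this proves (a) and the first part of (c).

Now let $\psi$ be of power type. Then $\pi(dr)=\sum_ja_j'\,re^{-q_jr^2/2}\,dr$, with $a_j'>0$ and $q_j=k(p_j+1)/\sigma^2$. The integral in (9) splits accordingly into nonnegative terms $Q_j(\theta)$. If $h>0$, finiteness of $Q_j$ at one point forces $q_j+kh^{-2}>0$. The function $Q_j$ is then finite and smooth, and

$$-\partial_{\theta_1}Q_j(\theta)=a_j'\int(y_1-\theta_1)\,e^{-q_j|y-\theta|^2/2}\,\nu(dy).$$

This is a positive multiple of the normal $\Psi(\theta)$ with $a=h^{-2}$ and $t=h^{-2}(q_j+kh^{-2})^{-1/2}$. It is positive by (i), or by Lemma 6.1 if $h=0$. Hence every $Q_j$ decreases strictly along the segment from $\theta$ to $\theta+e_1$ when $|\theta|\le b_2$. For $k=1$, the same is true when $|\theta|\le\gamma\epsilon\sqrt d/2$. This proves (b) and the rest of (c). ∎

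It remains to prove the proposition. Put $I(s)=E_Ue^{sU_1}$ and $\Lambda=\log I$. The even moments of $U_1$ are at most those of a standard normal variable, and $E_UU_1^2=1$.

**Lemma 7.2.** *For $s\ge0$ and $d\geq4$, we have $\frac14\min(s,\sqrt d)\le\Lambda'(s)\le2s$.*

*Proof.* In the normal case $\Lambda'(s)=s$. In the spherical case, $U_1$ has density proportional to $(d-z^2)^{(d-3)/2}$. Let $E^*$ denote expectation under this law tilted by $e^{sz}$. Integration by parts gives

$$(d-1)\Lambda'(s)=s\,E^*(d-U_1^2).$$

Also $0\le E^*U_1^2\le\sqrt d\,E^*|U_1|\le\sqrt d\,(\Lambda'(s)+1)$, because $E^*U_1^-\le E_UU_1^-\le1/2$. Both bounds follow. ∎

We split the range of $(t,a)$ into three parts. Throughout, we work on $\mathcal E$ with $|\theta|\le\gamma\sqrt d$, except when we take expectations over the data.

### 7.1 First case: $k=1$, or $t\ge C_1\sqrt{L/d}$

Here the observations act almost additively. Put

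$$m(\rho)=e^{-ka\rho^2/2}I(kt\rho),\qquad\omega(\rho)=e^{-ka\rho^2/2}I'(kt\rho).$$

Then $E_U[U_1T_i^k]=\omega(\rho_i)\,\xi_i/\rho_i$. We claim that

$$\Psi(\theta)\ge\sum_i\omega(\rho_i)\left(\frac{\xi_i}{\rho_i}-\tau\right), \tag{10}$$

where $\tau=0$ if $k=1$, and otherwise $\tau=n^{-2}/s$ with $s=t\sqrt d$. For $k=1$ this is an identity, so suppose that $s\geq C_1\sqrt L$.

If $T_i$ and $T_j$ are the largest and second largest terms of $S$, then both $S^k$ and $\sum_lT_l^k$ lie between $T_i^k$ and $T_i^k\{1+n^C(T_j/T_i)^{\min(k,1)}\}$. With $q=\kappa/2$, it follows that

$$\Big|S^k-\sum_iT_i^k\Big|\le n^C\sum_{i\ne j}T_i^{k(1-q)}T_j^{kq}.$$

Fix $i\neq j$. Let $x=(1-q)(X_i-\theta)+q(X_j-\theta)$ and $\bar\rho=(1-q)\rho_i+q\rho_j$. By (8), $\bar\rho^2-|x|^2\ge cd$, and so $|x|\le\bar\rho-c\sqrt d$. Lemma 7.2 and the convexity of $\Lambda$ give

$$\Lambda(kt|x|)\le(1-q)\Lambda(kt\rho_i)+q\Lambda(kt\rho_j)-cs\min(s,\sqrt d).$$

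In both cases, $E_U[|U_1|e^{U^Ty}]\le(\sqrt d+|y|)I(|y|)$. Therefore

$$\Big|\Psi(\theta)-\sum_i\omega(\rho_i)\frac{\xi_i}{\rho_i}\Big|\le n^C(\sqrt d+s)\,e^{-cs\min(s,\sqrt d)}\sum_im(\rho_i).$$

We have $\min(s,\sqrt d)\ge C_1\sqrt L$. Choose $C_1$ so large that the factor before the last sum is at most $n^{-2}/s$, and that $\Lambda'(kt\rho)\ge1$ for $\rho\ge\sqrt d/5$. Then $m(\rho_i)\le\omega(\rho_i)$, and (10) follows.

In the normal case, $\omega(\rho)/\rho=kt\,e^{(k^2t^2-ka)\rho^2/2}$ is monotone, and $\tau\rho_i\le1$. Lemma 6.1 gives $\Psi(\theta)>0$ for $|\theta|\le\gamma\epsilon\sqrt d$.

In the spherical case, let $|\theta|\le b_1$ and integrate (10) along $\theta+ve_1$ for $0\le v\le1$. On this path $d\rho_i/dv=-\xi_i/\rho_i$. For cone points, $\tau\le\xi_i/(2\rho_i)$. Hence

$$\int_0^1\Psi(\theta+ve_1)\,dv\ \ge\ \int_0^\infty\omega(r)\left(\Delta_0+\tfrac12\Delta_1\right)dr-\tau n\max_{0.9\sqrt d\le\rho\le1.1\sqrt d}\omega(\rho).$$

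By Lemma 6.2, the first term is at least $\int_J\omega>0$. This settles the case $k=1$.

Otherwise, $I''\le dI\le dI'$ at the arguments concerned, so $(\log\omega)'\le ktd$ on $J$. Integrating $\omega$ over $[\rho-1,\rho]$ shows that the maximum above is at most $2ktd\int_J\omega$. Since $2ktd\,\tau n=2k\sqrt d/n<1$, the integral is positive.

### 7.2 Second case: $t\le C_1\sqrt{L/d}$ and $a\ge C_2L/d$

Here the inner cone points outweigh the bulk. Write

$$\langle F\rangle=E_U\left[(U_1^-)^2F(U)\right],$$

and let $\bar u$ be $u$ with the sign of its first coordinate reversed. The function $S^k$ is log-convex in $u$, and hence convex. Therefore

$$\Psi(\theta)=E_U\left[U_1^-\{S(\bar U)^k-S(U)^k\}\right]\ \ge\ 2kt\Big\langle S^{k-1}\sum_i\xi_iT_i\Big\rangle. \tag{11}$$

Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 7.2 show that, for $t\le C_1\sqrt{L/d}$,

$$e^{-CL}\le\big\langle e^{kt\,U^Tx}\big\rangle\le e^{CL}\qquad\text{whenever }|x|\le4\sqrt d. \tag{12}$$

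The constant here does not depend on $C_2$.

Split $S=S_0+S_1$ into its bulk and cone parts. By (8), $\sum_i\xi_iT_i\ge(\sqrt d/10)(S-2S_0)$. By Hölder's inequality,

$$\langle S^{k-1}S_0\rangle\le\langle S^{k-\kappa}S_0^\kappa\rangle\le\langle S^k\rangle^{1-\kappa/k}\langle S_0^k\rangle^{\kappa/k}.$$

From (8) and (12) we get $\langle S_0^k\rangle\le e^{CL-0.4kad}$. A single cone point of norm at most $\sqrt d/2$ gives $\langle S^k\rangle\ge e^{-CL-0.2kad}$. If $C_2$ is large enough, then $\langle S^{k-1}S_0\rangle<\frac12\langle S^k\rangle$. By (11), $\Psi(\theta)>0$ in both the normal and the spherical case.

### 7.3 Third case: $t\le C_1\sqrt{L/d}$ and $a\le C_2L/d$

Here the criterion may be far from additive, but it cannot separate the two normal components of the bulk. The definition of $R$ gives

$$tR\le1/2,\qquad aR^2\le1. \tag{13}$$

We show that $\Psi(\theta)>0$ for all $|\theta|\le2b_2$, in both the normal and the spherical case.

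**Step 1: the cone points can be removed.** Let $u_1>0$ and $r=S_1(u)/S_1(\bar u)$. By (8),

$$\log r\ge tu_1\sqrt d/5,\qquad \left|\log\frac{S_0(u)}{S_0(\bar u)}\right|\le4\gamma tu_1\sqrt d\le\kappa\log r.$$

Thus, for $0\le y\le1$, the ratio $r_y$ of the values of $S_0+yS_1$ at $u$ and at $\bar u$ lies in $[r^{-\kappa},r]$. The ratio of the corresponding $y$-derivatives of $(S_0+yS_1)^k$ is $r\,r_y^{k-1}\ge1$. Integrating in $y$ gives

$$S(u)^k-S(\bar u)^k\ge S_0(u)^k-S_0(\bar u)^k.$$

So removing the cone points can only decrease $\Psi$. In the rest of the proof, all sums run over the bulk points.

Define the convex function

$$Z(v)=\Big\langle\Big(\sum_iT_ie^{-v\xi_i}\Big)^k\Big\rangle.$$

Applying (11) to the bulk gives $\Psi(\theta)\ge-2tZ'(0)$. It is therefore enough to prove that

$$Z(1/R)<Z(0). \tag{14}$$

**Step 2: a one-dimensional differential inequality.** Fix $\theta,k,t,a$. Put

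$$w_i=\exp\{t\,u_\perp^T(X_i-\theta)_\perp-a|(X_i-\theta)_\perp|^2/2\}.$$

These weights are independent of the $\xi_i$. For $v\ge0$, let $\Gamma(v,y)$ be the expectation of

$$\Big(\sum_iw_ie^{-v\xi_i-a\xi_i^2/2}\Big)^k$$

over the bulk points and over $u_\perp$ uniform on the sphere of radius $y$. Then

$$\mathbb EZ(v)=E_U\left[(U_1^-)^2\,\Gamma(tU_1^-+v,\,|U_\perp|)\right]. \tag{15}$$

Let $\chi_i$ be the $i$th term of the sum multiplied by the $(k-1)$th power of the sum. With the same expectation,

$$\Gamma=\sum_iE\chi_i,\qquad-\partial_v\Gamma=k\sum_iE\,\xi_i\chi_i .$$

Condition on everything except $\xi_i$, and write $\chi_i=\chi(\xi_i)$. Direct differentiation gives

$$|(\log\chi)'(x)|\le\kappa^{-1}(v+a|x|). \tag{16}$$

We have $\xi_i=\eta+\mu$, where $\eta$ is standard normal. The independent shift $\mu$ equals $R-\theta_1$ with probability $\epsilon'$ and $-\theta_1$ otherwise. In either case $|\mu|\le2R$.

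For a fixed value of $\mu$, let $E^*$ be expectation over $\eta$ under its law tilted by $\chi(\eta+\mu)$. Gaussian integration by parts gives

$$E^*\eta=E^*(\log\chi)',\qquad E^*\eta^2=1+E^*[\eta(\log\chi)'].$$

By (13) and (16), $|(\log\chi)'|\le\kappa^{-1}(v+2/R+a|\eta|)$, and $a\le\kappa/2$ by (6). The second identity now gives $E^*\eta^2\le C(1+v)^2$. The first then gives

$$|E^*\eta|\le C(v+1/R).$$

If $vR\le2$, then (16) also yields

$$\chi(\eta-\theta_1+R)\ge\chi(\eta-\theta_1)\,e^{-(4+|\eta|)/\kappa}.$$

By Jensen's inequality and the bound on $E^*\eta^2$, the mean of $\chi$ under the shifted component is at least $c$ times its mean under the other component. So the shifted component keeps probability at least $c\epsilon$ after tilting by $\chi$.

Combining these facts,

$$c\epsilon R\,\mathbf 1\{vR\le2\}-|\theta_1|-C(v+1/R)\ \le\ \frac{E\,\xi_i\chi_i}{E\chi_i}\ \le\ 2R+C(v+1/R).$$

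Since $|\theta_1|\le2\gamma\epsilon R$ and $R^{-2}\le\gamma\epsilon$, we obtain

$$-CR(1+vR)\ \le\ \partial_v\log\Gamma(v,y)\ \le\ \epsilon R\left[C\gamma(1+vR)-c\,\mathbf 1\{vR\le2\}\right]. \tag{17}$$

**Step 3: inequality (14) holds in expectation.** Put $M(y)=\Gamma(0,y)$ and $v_0=t|u_1|$. By (13), $v_0R\le|u_1|/2$. For small $\gamma$, integrating (17) gives

$$\begin{aligned}
\Gamma(v_0,y)&\le Ce^{u_1^2/8}M(y)&&\text{for all }u_1,\\
\Gamma(v_0+1/R,y)-\Gamma(v_0,y)&\le C\gamma\epsilon(1+|u_1|)e^{u_1^2/8}M(y)&&\text{for all }u_1,\\
\Gamma(v_0+1/R,y)-\Gamma(v_0,y)&\le-c\epsilon M(y)&&\text{for }|u_1|\le2.
\end{aligned} \tag{18}$$

Since $t^2\le C_1^2L/d$ is small, a bulk point satisfies

$$\mathbb E\exp(Ct^2\rho_i^2)\le e^{C'L}, \tag{19}$$

where $C'$ depends only on $C$ and $\kappa$.

In the normal case, $U_\perp$ is independent of $U_1$. We put $\bar M=E_UM(|U_\perp|)$, which is finite by (19).

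In the spherical case, $|U_\perp|=(d-U_1^2)^{1/2}$, and we put $\bar M=M(\sqrt d)$. The function $M$ extends to an even log-convex function, so it is nondecreasing on $[0,\infty)$. Jensen's inequality gives $M(0)\ge e^{-CL}$. Lemma 7.2 in dimension $d-1$, together with (19), gives $M(2\sqrt d)\le e^{CL}$. Hence the slope of $\log M$ on $[0,\sqrt d]$ is at most $CL/\sqrt d$. It follows that $M(|U_\perp|)\le\bar M$ always, and that $M(|U_\perp|)\ge e^{-CL/d}\bar M\ge\bar M/2$ when $|U_1|\le2$.

In both cases, $E_Ue^{U_1^2/4}\le\sqrt2$ and $E_U[(U_1^-)^2\mathbf 1\{|U_1|\le2\}]\ge1/8$. Substituting (18) into (15) gives

$$\mathbb EZ(0)\le C\bar M,\qquad \mathbb EZ(0)-\mathbb EZ(1/R)\ge(c-C\gamma)\,\epsilon\bar M.$$

For small $\gamma$, we conclude that

$$\mathbb EZ(1/R)\le(1-c\epsilon)\,\mathbb EZ(0). \tag{20}$$

**Step 4: concentration.** We use the following inequality [6, Theorem 6.12]. Let $Y\ge0$ be a function of independent variables, and let $Y^{(i)}$ be a function of all of them but the $i$th. If $0\le Y-Y^{(i)}\le1$ and $\sum_i(Y-Y^{(i)})\le Y$, then

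$$P(|Y-\mathbb EY|>\delta\,\mathbb EY)\le2\exp(-\delta^2\,\mathbb EY/3),\qquad0<\delta\le1. \tag{21}$$

Fix $v\in\{0,1/R\}$ and write $Z=Z(v)$. Let $z(x)$ be the value of $Z$ for a sample consisting of the single point $x$:

$$z(x)=\exp\{-kv(x_1-\theta_1)-ka|x-\theta|^2/2\}\,\big\langle e^{kt\,U^T(x-\theta)}\big\rangle.$$

The logarithm of the last factor is convex in $x$. By (12), it is $CL/\sqrt d$-Lipschitz on $\mathbb B(\theta,2\sqrt d)$. The same holds for the logarithm of the first factor. Moreover, $z$ is invariant under rotations about the line $\theta+\mathbb Re_1$, and such a rotation brings any point of $\mathcal T$ within $6\gamma\sqrt d$ of any other. With $z^*=\max_{\mathcal T}z$, we get

$$\min_{\mathcal T}z\ge n^{-C\gamma}z^*\ge n^{-\kappa/4}z^*,\qquad \min_{\mathcal T}z\ge e^{-CL}. \tag{22}$$

Let $\tilde Z$ be $Z$ computed from those bulk points that lie in $\mathcal T$. Put $Y=(\tilde Z/z^*)^{1/\max(k,1)}$, and let $Y^{(i)}$ omit the $i$th point. We check the conditions of (21).

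- For $k\le1$, they follow from $0\le x^k-(x-y)^k\le\min(y^k,x^{k-1}y)$, valid for $0\le y\le x$.
- For $k>1$, $Y$ is an $L_k$ norm $\|F\|$ of a sum $F=\sum_iF_i$ of nonnegative functions with $\|F_i\|\le1$. The triangle inequality gives $0\le Y-Y^{(i)}\le1$. Convexity of the norm gives $Y-Y^{(i)}\le\|F\|^{1-k}\int F^{k-1}F_i$, and these bounds sum to $Y$.

Let $n_0\ge n/2$ be the number of bulk points. For nonnegative numbers, $(\sum x_i)^k\ge n_0^{\min(k,1)-1}\sum x_i^k$. By (22), $Y\ge n_0^\kappa n^{-\kappa/4}$ whenever all bulk points lie in $\mathcal T$. Thus $\mathbb EY\ge n^{\kappa/2}\ge d^4$.

Apply (21) with $\delta=d^{-2/3}$. Since $Y\le n$, the exceptional event contributes negligibly to $\mathbb EY^{\max(k,1)}$. We obtain

$$P\left(|\tilde Z-\mathbb E\tilde Z|>C\delta\,\mathbb E\tilde Z\right)\le2\exp(-d^{8/3}/3). \tag{23}$$

Lemma 7.2, (19) and the Cauchy–Schwarz inequality give $\mathbb EZ^2\le e^{CL}$, and (22) gives $\mathbb EZ\ge e^{-CL}$. Some bulk point lies outside $\mathcal T$ with probability at most $4ne^{-\gamma^2d/8}$. For small $c_0$, therefore,

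$$0\le\mathbb EZ-\mathbb E\tilde Z\le e^{CL-\gamma^2d/16}\le\delta\,\mathbb EZ. \tag{24}$$

Since $\epsilon\ge d^{-1/2}$, the ratio $\delta/\epsilon$ is as small as we wish. By (20), (23) and (24), at each fixed $(\theta,k,t,a)$ we have

$$Z(1/R)\le(1-c\epsilon)Z(0) \tag{25}$$

on $\mathcal E$, outside an event of probability at most $4\exp(-d^{8/3}/3)$.

**Step 5: uniformity.** On $\mathcal E$, differentiating the integrand of $Z$ in any coordinate of $(\theta,k,t,a)$ multiplies it by at most $C(d+|U|^2)$ in absolute value. So the partial derivatives of $Z(0)$ and $Z(1/R)$ are at most $e^{CL}$ in absolute value. Both functions are at least $e^{-CL}$, by (22).

Consequently, (14) holds throughout the bounded parameter range of this case once (25) holds on a suitable net with at most $e^{CLd}\le e^{Cd^2}$ points. The probability that $\mathcal E$ occurs and (25) fails somewhere on the net is at most $4\exp(Cd^2-d^{8/3}/3)\le e^{-d}$. This completes the third case.

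The three cases cover all $t,a>0$. Collecting the exceptional events of Sections 6 and 7 gives a total probability of at most $Cn^2e^{-\gamma^2d/8}\le1/n$. This proves Proposition 7.1, and with it Theorem 1. ∎

## 8 Concluding remarks

For the normal mean, the two ingredients of the extended Bregman divergence have separate effects. Starting from the DPD, freeing the exponent reduces the optimal error by a factor of order $\sqrt{\log n}$. Freeing the convex function reduces it by a factor of order $d^{1/4}$, and a negative $\beta$ already secures this gain. Using both gives only the larger of the two gains. This supports the preference for negative $\beta$ reported in [1], although it concerns a different model and does not explain the particular value $\beta=-4$ found there.

The results assume a known covariance matrix, on which the estimator of Theorem 2(a) relies. Theorem 1 does not cover kernels other than the isotropic Gaussian, exponents that tend to zero or infinity with $d$, nonpositive exponents, or sample sizes outside (4). We also do not know whether the factor $\sqrt{\log(1/\epsilon)}$ in Theorem 2(b) can be removed by another member of the class.
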